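\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exam}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\dist}{dist}

\title{\bf Convergence of the Gauss-Seidel iteration method for generalized absolute value equations is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalization of the Gauss-Seidel (GGS) method for $Ax-B|x|=b$ is known to converge under certain sufficient conditions on $A$ and $B$. It is proved that no necessary and sufficient condition can be checked by an algorithm: given rational $A$ and $B$, with $B$ allowed to be singular, it is undecidable whether the method converges for every real right-hand side and every real initial vector. This remains true in one large fixed dimension, with only two entries of $A$ varying, for uniquely solvable equations on all of whose linear pieces the classical Gauss-Seidel method converges. The same construction shows that absolute stability of discrete-time Lur'e systems with several independent slope-restricted nonlinearities is undecidable.
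\end{abstract}

\section{Introduction}
This paper is concerned with the generalized absolute value equations (GAVEs)
\begin{equation}\label{eq:gave}
Ax-B|x|=b,
\end{equation}
with data $A,B\in\R^{n\times n}$, $b\in\R^n$, and with $|x|$ taken entry by entry. They go back to Rohn \cite{rohn2004}, and they contain the linear complementarity problem (LCP) \cite{mame2006}. Their unique solvability is completely understood. By a theorem of Wu and Shen \cite{wush2021}, GAVEs~\eqref{eq:gave} have exactly one solution for every $b$ if and only if $A-BD$ is nonsingular for every diagonal matrix $D$ with $|D|\le I$.

Much less is known about the splitting methods used to compute this solution. These include the Picard method \cite{rohf2014}, the modified Newton-type method \cite{wacc2019} and the Newton-based matrix splitting method \cite{zhwl2021}. For $B=I$, Edalatpour et al. \cite{edhs2017} introduced a generalization of the Gauss-Seidel (GGS) method. Luo et al. \cite{llcc2025} extended it to general $B$, with singular $B$ as their motivation. It is recalled in Algorithm~\ref{alg:ggs}.

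\begin{algorithm}
\caption{The GGS method \cite{llcc2025}}\label{alg:ggs}
Split $A=D_A-L_A-U_A$ and $B=D_B-L_B-U_B$ into diagonal, strictly lower triangular and strictly upper triangular matrices, and assume $D_A>|D_B|$ on the diagonal. Starting from $x^{(0)}\in\R^n$, obtain $x^{(k+1)}$ by forward substitution from
\begin{equation*}
(D_A-L_A)x^{(k+1)}-(D_B-L_B)|x^{(k+1)}|=U_Ax^{(k)}-U_B|x^{(k)}|+b.
\end{equation*}
\end{algorithm}

We call the GGS method \emph{convergent for $(A,B)$} if its iterates converge for all $b,x^{(0)}\in\R^n$. By \cite[Theorem~3.2]{llcc2025}, this holds when $\langle A\rangle-|B|$ is an $M$-matrix, where $\langle A\rangle$ is the comparison matrix of $A$. That condition is only sufficient. For $B=0$, in contrast, there is the exact criterion $\rho((D_A-L_A)^{-1}U_A)<1$, and it is natural to ask for its counterpart for GAVEs. In view of \cite{wush2021}, the obvious candidate is convergence of the classical Gauss-Seidel method for every matrix $A-BD$. This is a form of the Kalman conjecture of control theory, which is false in discrete time \cite{hecs2015}; see also Example~\ref{exam:small}.

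The purpose of this paper is to show that no checkable criterion exists. We construct a two-parameter family of pairs $(A,B)$, of one fixed order and with singular $B$, on which convergence of the GGS method is undecidable. Throughout the family the equations are uniquely solvable, the Picard method converges, and the classical Gauss-Seidel method converges for every $A-BD$.

The closest earlier results concern a single map. Blondel et al. \cite{bbkp2001,bbkt2001} derived from Hooper's theorem \cite{hoop1966} that global convergence is undecidable for piecewise affine maps and for saturated linear systems. Recently, Baeumer and Kresin \cite{bakr2026} proved that global attractivity is undecidable for the positively homogeneous fluid equation of a ReLU Hawkes process. Such results correspond to a \emph{prescribed} right-hand side. When $b$ is arbitrary, each breakpoint of the iteration can be moved separately, which corrupts the simulated computation. Moreover, the solution can be placed in any linear piece, including the expanding pieces that the usual simulations need for reading their memory. The solution is then unstable whether or not the simulated machine halts.

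A second line of work lets the slopes switch freely in time. There, Kozyakin \cite{kozy1990} showed that stability has no semialgebraic criterion, and Blondel and Tsitsiklis \cite{blts2000} showed that boundedness is undecidable. Our problem lies between the two settings, since the nonlinearities are unknown but do not change in time. The same is true of the absolute stability problem for slope-restricted nonlinearities, for which the Zames--Falb multipliers \cite{zafa1968} give sufficient conditions. We prove that its discrete-time version with several independent nonlinearities is undecidable too.

We follow \cite{bbkp2001,bbkt2001} in starting from Hooper's theorem, and we use the standard coding of stacks by real numbers \cite{kocg1994,siso1995}. The new ingredient is a simulation that tests its own nonlinearities. It is driven by a \emph{clock}, which keeps oscillating only if the tests are passed exactly. A \emph{limiter} bounds all other variables by a multiple of the clock. A corrupted computation therefore dies out, and so does a computation that halts.

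Section~\ref{sec:pre} collects notation and known results. Section~\ref{sec:main} contains the construction and the main theorem. Consequences and an example are presented in Section~\ref{sec:cons}, and Section~\ref{sec:conclusion} closes the paper.

\section{Preliminaries}\label{sec:pre}
The following notation is used throughout.
\begin{itemize}
\item $s^+=\max\{s,0\}=\frac12(s+|s|)$, and $\rho(\cdot)$ is the spectral radius.
\item A \emph{signal} is a real sequence $s=(s_k)$ indexed by integer times, and $\|s\|=\sup_k|s_k|$. For a vector of signals, $\|\cdot\|$ is the largest norm of a component.
\item A \emph{shift} of a signal $(s_k)_{k\le0}$ is a signal $(s_{k+k_0})_{k\le0}$ with $k_0\le0$.
\item $\cH$ is the set of nondecreasing $1$-Lipschitz functions $h:\R\to\R$ with $h(0)=0$. For $h\in\cH$ we put $\tilde h(s)=h(s)-s$, which is nonincreasing and $1$-Lipschitz.
\end{itemize}
By the Arzel\`a--Ascoli theorem, $\cH$ is compact under locally uniform convergence. If $h\in\cH$ and $c\ne0$, then $s\mapsto c\,h(s/c)$ is again in $\cH$.

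A configuration of a one-tape Turing machine consists of a state, a head position and an arbitrary two-sided infinite tape. It is \emph{immortal} if the machine never halts when started from it. We need three known results.

\begin{lem}[\cite{hoop1966}]\label{lem:hooper}
No algorithm decides whether a given Turing machine has an immortal configuration.
\end{lem}

\begin{lem}[\cite{rohf2014}]\label{lem:picard}
If $A$ is nonsingular and $\rho(|A^{-1}B|)<1$, then GAVEs~\eqref{eq:gave} have a unique solution for every $b$, and the Picard iteration $x^{(k+1)}=A^{-1}(B|x^{(k)}|+b)$ converges to it.
\end{lem}

\begin{lem}[\cite{tars1951}]\label{lem:tarski}
There is an algorithm that decides the truth of first-order sentences about the ordered field $\R$ with rational constants.
\end{lem}

\section{Undecidability of the convergence of the GGS method}\label{sec:main}
We first describe the GGS method as a network of signals. We then prepare the three parts of our network and assemble them in Theorem~\ref{thm:main}.

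\subsection{The GGS method as a network}\label{sec:net}
A \emph{network} is a finite set of signals, each defined by one equation. This is either a \emph{linear equation}, which expresses $s_k$ as a fixed linear combination of finitely many present and past values of signals, or a \emph{gate} $s_k=h(v_k)$. The input $v$ of a gate is defined by a linear equation and is the input of no other gate. Every cycle of dependences must contain a positive delay.

Each gate is assigned its own function $h\in\cH$, which does not depend on $k$. The gates are \emph{exact} if $h(s)=s^+$ for all of them. Multiplying all signals by $c\ne0$ and replacing each $h$ by $c\,h(\cdot/c)$ preserves the equations. We call this \emph{rescaling}.

A network determines a pair $(A,B)$ as follows. For each signal $s=s^{[0]}$ and each $l\ge1$ up to the largest delay, add a copy $s^{[l]}$ with the equation $s^{[l]}_k=s^{[l-1]}_{k-1}$. In the original equations, replace $s_{k-l}$ by $s^{[l]}_k$. List the copies by decreasing $l$, and then the original signals, each after those on which it depends without delay. Let $x^{(k)}\in\R^n$ collect the values at time $k$.

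Now $x_i^{(k)}$ is computed from the $x_j^{(k)}$ with $j<i$ and the $x_j^{(k-1)}$ with $j>i$. We write this recursion as $x^{(k+1)}=\Phi_h(x^{(k)})$. An exact gate reads $s-\frac12v-\frac12|v|=0$. Hence, with exact gates, the recursion is Algorithm~\ref{alg:ggs} with $b=0$, for a pair in which $D_A=I$ and $B$ is strictly lower triangular. Two other assignments of gates will be used.
\begin{itemize}
\item[(G1)] If $x_*$ solves GAVEs~\eqref{eq:gave}, then the GGS errors $x^{(k)}-x_*$ form an orbit of $\Phi_h$ with $h(s)=(s+v_*)^+-v_*^+$. Here $v_*$ is the entry of $x_*$ at the input of the gate.
\item[(G2)] For diagonal $D$ with $|D|\le I$, the Gauss-Seidel iteration matrix of $A-BD$ is $\Phi_h$ with the linear gates $h(s)=\frac12(1+D_{vv})s$.
\end{itemize}

A \emph{history} is a bounded solution of the network equations on the times $k\le0$, or equivalently a bounded backward orbit of $\Phi_h$. Every sequence of shifts of a history has a subsequence that converges pointwise to a history.

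\begin{lem}\label{lem:hist}
Suppose that the only history is zero for every assignment of gates from $\cH$. Then there are $C>0$ and $0<\lambda<1$ such that $\|x^{(k)}\|_\infty\le C\lambda^k\|x^{(0)}\|_\infty$ for every orbit of every $\Phi_h$.
\end{lem}

\begin{proof}
We claim that, for some $T\ge1$, all orbits satisfy
\[
\|x^{(T)}\|_\infty\le\tfrac12\max_{0\le k\le T}\|x^{(k)}\|_\infty .
\]
Otherwise, choose a violating orbit for each $T$, rescale it so that the maximum is $1$, and move the time $T$ to $0$. Along a subsequence, the gates and the orbits converge. The limit is a history with $\|x^{(0)}\|_\infty\ge\frac12$, which is a contradiction.

The claim implies the same inequality with the maximum taken over $0\le k<T$, and it applies from every starting time. So the maxima of $\|x^{(k)}\|_\infty$ over consecutive blocks of $T$ times decrease at least by the factor $\frac12$. The first block is bounded by a fixed multiple of $\|x^{(0)}\|_\infty$, because $|h(s)|\le|s|$.
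\end{proof}

\subsection{A circuit with two parameters}
By a \emph{circuit} we mean a pair of maps $F:\R^6\to\R^6$ and $G:\R^6\to\R$ computed as
\begin{equation}\label{eq:circuit}
\begin{gathered}
y^i=\big(\ell_i(1,a,y^1,\ldots,y^{i-1})\big)^+,\quad i=1,\ldots,N,\\
F(a)=\ell_F(1,a,y),\qquad G(a)=\ell_G(1,a,y),
\end{gathered}
\end{equation}
where $\ell_i,\ell_F,\ell_G$ are linear. The coefficients of the first argument have the form $c_0+c_1\alpha+c_2\tau$, with rational $c_j$ and parameters $(\alpha,\tau)\in[0,1]^2$. All other coefficients are fixed rational numbers.

\begin{lem}\label{lem:circuit}
There is a circuit such that $X=G^{-1}(0)$ is always contained in $[0,1]^6$, and no algorithm decides, for rational $(\alpha,\tau)\in[0,1]^2$, whether $F$ has an infinite orbit in $X$.
\end{lem}

\begin{proof}
Take a Turing machine with at least one transition, and code its states and symbols by binary blocks of a common length. Represent a configuration by two infinite binary stacks. The first holds the symbols to the left of the head. The second holds the state, the scanned symbol and the symbols to the right.

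There are eight stack operations, namely pushing or popping a specified bit on a specified stack. A pop is possible only if that bit is on top. Each transition is carried out by a nonempty word in these operations; for a left move we take one word for each symbol to the left of the head. Let $w_1,\ldots,w_q$ be these words. An immortal configuration exists if and only if some infinite concatenation of them can be performed on some pair of stacks. For the ``if'' part, note that a tape block which codes no symbol is never popped and can be replaced by any symbol.

For an alphabet $\{0,\ldots,p-1\}$, code an infinite word $l_1l_2\cdots$ by $\sum_j2l_j(2p-1)^{-j}\in[0,1]$. Popping the letter $l$ is then the map
\[
s\mapsto(2p-1)s-2l,\qquad s\in\Big[\frac{2l}{2p-1},\frac{2l+1}{2p-1}\Big],
\]
and pushing is its inverse. We say that $l$ is on top of $s$ if $s$ lies in this interval. These operations also act on numbers in $[0,1]$ that are not codes. This permits no new sequences of operations, because replacing $s$ by the largest code not exceeding it commutes with every possible push and pop.

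Consider five registers in $[0,1]$: the two stacks, a program $\pi$, a timer $c$ and a mode $\mu$. The program alphabet consists of the eight operations and a marker $\#$. To \emph{read} $l$ means to pop $l$ from $\pi$ and add $\tau$ to $c$; this requires $c\le1-\tau$. There are $19$ instructions:
\begin{itemize}
\item if $\mu=0$, read $l$ (one instruction for each of the nine letters);
\item if $\mu=0$, read $\#$ and set $\mu=1$;
\item if $\mu=1$, read an operation $l$ and perform it on the stacks (eight instructions);
\item if $\mu=1$ and $\#$ is on top of $\pi$, reset $(\pi,c,\mu)$ to $(\alpha,0,0)$.
\end{itemize}
Let $\alpha$ be the code of the periodic word with period $\#w_1\#w_2\cdots\#w_q$, and let $1/\tau$ be the length of this period. Both numbers are rational. Because of the timer, an infinite sequence of instructions contains infinitely many resets. Between two consecutive resets, exactly one word $w_i$ is performed on the stacks, and each $w_i$ can be selected. Hence an infinite sequence of instructions can be executed from some initial point if and only if the machine has an immortal configuration.

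To make the system deterministic, add a sixth register over an alphabet of $19$ letters, from which instruction $j$ also pops the letter $j$. For all $(\alpha,\tau)\in[0,1]^2$, instruction $j$ is now an affine map $f_j$ from a closed box $X_j\subseteq[0,1]^6$ into $[0,1]^6$. Distinct boxes are at distance at least $1/37$, and no component of $f_j$ exceeds $37$ on $[0,1]^6$. With the $\ell_1$-distance and the all-ones vector $\mathbf 1$, put
\[
F(a)=\sum_j\big(f_j(a)-37^2\dist(a,X_j)\mathbf 1\big)^+,\qquad G(a)=\min_j\dist(a,X_j).
\]
Then $X=\bigcup_jX_j$ and $F=f_j$ on $X_j$. The distance to a box is a sum of positive parts, and $\min(s,s')=s-(s-s')^+$. Thus $(F,G)$ is a circuit, and the machine enters only through $\alpha$ and $\tau$. Lemma~\ref{lem:hooper} completes the proof.
\end{proof}

We fix this circuit. The pair $(\alpha,\tau)$ is called \emph{immortal} if $F$ has an infinite orbit in $X$, and \emph{mortal} otherwise. Since $X$ is compact and $F$ is continuous, the existence of arbitrarily long finite orbits in $X$ already implies that of a two-sided infinite one.

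\subsection{The clock}
A signal $s$ is a \emph{pulse train} if it takes one and the same value $\bar s$ at all times not divisible by $5$. Its \emph{amplitudes} are $\hat s_j=s_{5j}-\bar s$. Let $\chi$ be the indicator function of $5\Z$.

Let $r^1,\ldots,r^\nu$ be signals, called \emph{tests}. For each of the $4\nu$ indices $\gamma=(d,i,\pm)$, with $d\in\{1,2\}$ and $1\le i\le\nu$, take a gate $h_\gamma$ with input
\[
e^\gamma_k=t_k-t_{k-d}\pm r^i_k .
\]
Writing $\avg$ for the mean over $\gamma$, we define the clock signal $t$ by
\begin{equation}\label{eq:clock}
t_{k+5}=\tfrac12(t_k+R_k),\qquad
R_k=\tfrac12\avg_\gamma\big[h_\gamma(e^\gamma_k)+\tilde h_\gamma(e^\gamma_{k+d})\big].
\end{equation}
The following lemma is the core of the construction.

\begin{lem}\label{lem:clock}
{\rm(a)} If the gates are exact and the tests vanish outside $5\Z$ and satisfy $\|r^i\|\le1$, then $t=\chi$ solves \eqref{eq:clock}.

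{\rm(b)} There is $\varepsilon\in(0,\frac1{200}]$, depending only on $\nu$, with the following property. Let the gates be arbitrary in $\cH$, and let $t\ne0$ and $r^1,\ldots,r^\nu$ be bounded signals on $k\le0$ that satisfy \eqref{eq:clock} and $\|r^i\|\le\varepsilon\|t\|$. Then no $h_\gamma$ is linear. Moreover, some sequence of shifts of $(t,r^1,\ldots,r^\nu)$ converges pointwise to pulse trains, and the limit of $t$ has a constant amplitude $\sigma$ with $|\sigma|\ge\frac12\|t\|$.
\end{lem}

\begin{proof}
All congruences are modulo $5$. In (a), $e^\gamma_k$ equals $1\pm r^i_k\ge0$ for $k\equiv0$, equals $-1$ for $k\equiv d$, and vanishes otherwise. The tests cancel in the mean, so $R=\chi$. We prove (b) in four steps.

\emph{Step 1: normalization.} Let $\omega=\sup t-\inf t$. Since $|R_k|\le\omega+\varepsilon\|t\|$, equation \eqref{eq:clock} gives $(1-\varepsilon)\|t\|\le\omega$. Define
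\[
W_k=t_k-\tfrac14(t_{k-2}+t_{k-1}+t_{k+1}+t_{k+2}),\qquad W^*=\sup_{k\le-2}|W_k|.
\]
After rescaling, possibly by a negative number, we may assume that $\omega=1$ and $W^*=\sup_kW_k$. Then $\|t\|\le1.01$ and $\|r^i\|\le\eta$, where $\eta=2\varepsilon\le0.01$. Put $\theta_k=t_k-\inf t\in[0,1]$ and
\[
S_k=\tfrac12\avg_\gamma\big[h_\gamma(\theta_k-\theta_{k-d})-h_\gamma(-1)+\tilde h_\gamma(\theta_{k+d}-\theta_k)-\tilde h_\gamma(1)\big].
\]
Monotonicity and the identity $h(1)-h(-1)+\tilde h(-1)-\tilde h(1)=2$ show that $0\le S_k\le1$.

Up to an error of at most $\eta$, the difference $R_k-S_k$ is independent of $k$. So there is a constant $c_0$ with $|\theta_{k+5}-\frac12(\theta_k+S_k)-c_0|\le\eta/2$. As $\inf\theta=0$ and $\sup\theta=1$, we must have $|c_0|\le\eta/2$. Therefore
\begin{equation}\label{eq:approx}
\big|\theta_{k+5}-\tfrac12(\theta_k+S_k)\big|\le\eta ,
\end{equation}
and in particular
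\begin{equation}\label{eq:back}
\theta_k\le2\theta_{k+5}+2\eta,\qquad 1-\theta_k\le2(1-\theta_{k+5})+2\eta .
\end{equation}

\emph{Step 2: if $\varepsilon$ is small enough, then $W^*\ge0.99$.} Suppose that this fails for a sequence of normalized instances with $\eta\to0$. Pass to a subsequence along which the gates converge. Shift once to times where $\theta$ tends to $1$, and once to times where it tends to $0$. In the limit we obtain two signals $\theta^{(1)},\theta^{(0)}$ with values in $[0,1]$, with $\theta^{(1)}_0=1$ and $\theta^{(0)}_0=0$. Both satisfy $|W_k|\le0.99$ and
\[
\theta_{k+5}=\tfrac12(\theta_k+S_k)
\]
for the \emph{same} limit gates.

For either signal and for $\beta\in\{0,1\}$, the equality $\theta_{k+5}=\beta$ implies $\theta_k=S_k=\beta$. Let $I_\beta\subseteq\Z/5\Z$ be the set of residues of the times at which $\theta=\beta$. For all sufficiently negative $k$, we have $\theta_k=\beta$ exactly when $k\in I_\beta$, and then also $S_k=\beta$. Only such $k$ are considered in this step.

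We claim that, for each $c\in\{\pm1,\pm2\}$,
\begin{equation}\label{eq:alt}
I_1+c\subseteq I_0\ \text{ for both signals},\quad\text{or}\quad I_0\subseteq I_1+c\ \text{ for both signals}.
\end{equation}
Let $d=|c|$, and let $h$ be a limit gate with this $d$. If the first alternative fails, then one of the signals has a time $k$ with $\theta_k=S_k=1$ and $\theta_{k+c}>0$. Every term of this $S_k$ takes its largest possible value.
\begin{itemize}
\item If $c=-d$, then $h(1-\theta_{k-d})=h(1)$, so $\tilde h(s)>\tilde h(1)$ for all $s<1$. For either signal, $S_j=0$ now forces $\theta_{j+d}-\theta_j=1$. Thus $I_0+d\subseteq I_1$.
\item If $c=d$, then $\tilde h(\theta_{k+d}-1)=\tilde h(-1)$, so $h(s)>h(-1)$ for all $s>-1$. For either signal, $S_j=0$ now forces $\theta_j-\theta_{j-d}=-1$. Thus $I_0-d\subseteq I_1$.
\end{itemize}
This proves \eqref{eq:alt}.

By \eqref{eq:alt} with $c=1$, both $I_0$ and $I_1$ are nonempty for at least one of the two signals. Take that signal. If $|I_1|\le|I_0|$, either alternative gives $I_1+c\subseteq I_0$, for all four $c$, and so $W_k=1$ for $k\in I_1$. If $|I_1|>|I_0|$, only the second alternative is possible, and so $W_k=-1$ for $k\in I_0$. Both cases contradict $|W_k|\le0.99$. We now fix $\varepsilon$ accordingly.

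\emph{Step 3: a maximum principle.} Take a limit of shifts along which $W$ approaches $W^*$, and label the times so that the limit is defined for $k\le7$ and $W_5=W^*$. The bounds $0\le\theta_k\le1$, $W_k\le W^*$ and $|r^i_k|\le\eta$ persist, and so do \eqref{eq:clock} and \eqref{eq:back}.

Suppose that $k\le0$, $k\equiv0$ and $W_{k+5}=W^*$. Since $W^*\ge0.99$, we have $|\theta_j-\chi_j|\le0.04$ for $|j-k-5|\le2$. By \eqref{eq:back}, the same difference is at most $0.1$ for $|j-k|\le2$, and at most $0.22$ for $|j-k+5|\le2$. Hence, for each $\gamma$,
\begin{equation}\label{eq:signs}
e^\gamma_k>\tfrac12,\qquad e^\gamma_{k+d}<-\tfrac12,\qquad
|e^\gamma_j|<\tfrac12\ \text{ if }\ j,\,j-d\in[k-4,k+4]\setminus\{k\}.
\end{equation}
Omitting the index $\gamma$, put
\[
p_j=h(e_j)-h(-\tfrac12),\qquad q_j=\tilde h(e_j)-\tilde h(\tfrac12).
\]
Both $p_j-q_j-e_j$ and $R_j-\frac12\avg(p_j+q_{j+d})$ are independent of $j$. With $c$ ranging over $\{\pm1,\pm2\}$, we have
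\begin{align*}
p_k+q_{k+d}&=(e_k-e_{k+d})+(q_k+p_{k+d}),\\
\sum_c(p_{k+c}+q_{k+c+d})&=(q_k+p_{k+d})+\Sigma_k,\qquad
\Sigma_k:=\sum_{c\ne d}p_{k+c}+\sum_{c\ne-d}q_{k+c+d}.
\end{align*}
Furthermore $\frac12\avg(e_k-e_{k+d})=W_k$, because the tests cancel. Substituting into
$W_{k+5}=\frac12W_k+\frac12\big(R_k-\frac14\sum_cR_{k+c}\big)$, we obtain
\begin{equation}\label{eq:dissip}
W_{k+5}=W_k+\tfrac1{16}\avg_\gamma\big[3(q_k+p_{k+d})-\Sigma_k\big].
\end{equation}
By \eqref{eq:signs} and monotonicity, $q_k\le0$, $p_{k+d}\le0$, and every term of $\Sigma_k$ is nonnegative. As $W_k\le W^*=W_{k+5}$, it follows that $W_k=W^*$ and that every term of every $\Sigma_k$ vanishes. By induction, this holds for $k=0,-5,-10,\ldots$.

\emph{Step 4: the equality case.} Fix $\gamma$, and let $j\le2$ with $j\not\equiv0,d$. Each of $p_j$ and $q_j$ occurs in one of the sums $\Sigma_k$, so $p_j=q_j=0$. This means that $h_\gamma$ is constant on $[-\frac12,e_j]$ and has slope $1$ on $[e_j,\frac12]$, where $|e_j|<\frac12$. Thus $h_\gamma$ is not linear, and it determines $e_j$. In particular, $e^\gamma_j$ is the same for all these $j$.

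Adding and subtracting the inputs for the two signs, we find that $r^i_j$ and $t_j-t_{j-d}$ are constant on $j\not\equiv0,d$. For $d=1,2$ these residue sets are $\{2,3,4\}$ and $\{1,3,4\}$, so each $r^i$ is a pulse train.

Let $c_d$ be the constant value of $t_j-t_{j-d}$. For $k\equiv0$ with $k\le-5$, we have $c_2=t_{k+3}-t_{k+1}=2c_1$ and $t_{k+6}-t_{k+1}=3c_1+c_2=5c_1$. Since $t$ is bounded, $c_1=c_2=0$. So $t$ is a pulse train, and all its amplitudes equal $W^*\ge0.99$. This exceeds half the norm of the normalized signal in Step~1, and undoing the rescaling completes the proof.
\end{proof}

\subsection{The limiter}
In a network we compute $\max(s,s')$ as $s'+h(s-s')$ and $\min(s,s')$ as $s-h(s-s')$, each with a new gate. These are the true maximum and minimum when the gate is exact. A \emph{limiter stage} transforms a signal $s$ into a signal $s^{\rm out}$ by
\begin{equation}\label{eq:limiter}
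\begin{aligned}
w_k&=\max\big(\max(s_k,s_{k-1}),\max(s_{k-2},s_{k-3})\big),\\
z_k&=\min\big(\tfrac14(w_{k-2}+w_{k-3}+w_{k-4}+w_{k-5}),\,t_k\big),\\
s^{\rm out}_k&=h(z_k-z_{k-1}).
\end{aligned}
\end{equation}

\begin{lem}\label{lem:limiter}
{\rm(a)} Let the gates be exact and $t=\chi$. If $s$ vanishes outside $5\Z$ and has values in $[0,1]$, then $s^{\rm out}_k=s_{k-5}$.

{\rm(b)} For arbitrary gates in $\cH$, we have $\|s^{\rm out}\|\le\max\{\frac12\|s\|,2\|t\|\}$.
\end{lem}

\begin{proof}
In (a), $w$ is nonnegative and equals $s_{5j}$ at the times $5j,\ldots,5j+3$. Hence $z_k=s_{k-5}$ for all $k$, and $(z_k-z_{k-1})^+=z_k$.

For (b), recall that $h(a)-h(a')=\vartheta(a-a')$ for some $\vartheta\in[0,1]$. So each computed maximum lies between its arguments, and $\|w\|\le\|s\|$. Since the gate defining $z$ is the same at the times $k$ and $k-1$, the increment $z_k-z_{k-1}$ is a convex combination of $\frac14(w_{k-2}-w_{k-6})$ and $t_k-t_{k-1}$. Finally, $|s^{\rm out}_k|\le|z_k-z_{k-1}|$.
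\end{proof}

\subsection{The main theorem}

\begin{thm}\label{thm:main}
There are an integer $n$, a singular matrix $B\in\mathbb{Q}^{n\times n}$ with $D_B=0$, and a matrix $A=A(\alpha,\tau)$ with $D_A=I$, two of whose entries are $-\alpha$ and $-\tau$ while the others are fixed rational numbers, such that the following hold for all $(\alpha,\tau)\in[0,1]^2$.
\begin{enumerate}
\item[\rm(i)] $A$ is nonsingular and $\rho(|A^{-1}B|)<\frac12$. In particular, GAVEs~\eqref{eq:gave} have a unique solution $x_*$ for every $b$.
\item[\rm(ii)] The classical Gauss-Seidel method converges for $A-BD$ whenever $D$ is diagonal and $|D|\le I$.
\item[\rm(iii)] Exactly one of two cases occurs:
\begin{enumerate}
\item[\rm(a)] there are $C>0$ and $0<\lambda<1$ such that, for all $b,x^{(0)}\in\R^n$, the GGS iterates satisfy $\|x^{(k)}-x_*\|_\infty\le C\lambda^k\|x^{(0)}-x_*\|_\infty$;
\item[\rm(b)] for $b=0$ and some $x^{(0)}\in\R^n$, the GGS iterates are bounded and do not converge.
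\end{enumerate}
\end{enumerate}
No algorithm decides, for rational $(\alpha,\tau)\in[0,1]^2$, which of the two cases occurs.
\end{thm}

\begin{proof}
\emph{The network.} Choose an integer $K\ge1$ that bounds all $|\ell_i|$ in the computation \eqref{eq:circuit}, for all $a\in[-8,8]^6$ and $(\alpha,\tau)\in[0,1]^2$. Let $t$ be the clock and $u$ a vector of six signals. We run the circuit with $t$ in place of the constant $1$, and add a calibration signal to every gate:
\begin{equation}\label{eq:net}
\begin{gathered}
v^i_k=\ell_i(t_k,u_k,y^1_k,\ldots,y^{i-1}_k)+K(t_{k-1}-t_{k-2}),\qquad y^i_k=h_i(v^i_k)-Kt_{k-1},\\
f_k=\ell_F(t_k,u_k,y_k),\qquad g_k=\ell_G(t_k,u_k,y_k).
\end{gathered}
\end{equation}
The products $\alpha t$ and $\tau t$ are introduced as two separate signals, so that each parameter occurs in one entry of $A$ only. There is an integer $\Lambda\ge1$, independent of the gates and the parameters, such that
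\[
\|y\|,\ \|f\|,\ \|g\|\le\Lambda\max\{\|u\|,\|t\|\}.
\]
Choose $m$ with $2^m>\Lambda$, and define each component of $u$ by passing the corresponding component of $f$ through $m$ limiter stages. The clock is defined by \eqref{eq:clock}, where the $\nu=N+13$ tests at time $k$ are the components of
\begin{equation}\label{eq:tests}
\kappa u_k,\qquad \kappa y_k,\qquad \kappa g_{k-1},\qquad \kappa(u_{k-1}-f_{k-1-5m}).
\end{equation}
Here $\kappa$ is a fixed rational number with $0<\kappa\le\varepsilon/(4\Lambda)$, and $\varepsilon$ is taken from Lemma~\ref{lem:clock}. Every cycle of dependences contains a delay of the clock or of a limiter stage, so this is a network. Let $(A,B)$ be its pair of matrices.

For every bounded solution and all gates, Lemma~\ref{lem:limiter}(b) gives $\|u\|\le\max\{2^{-m}\|f\|,2\|t\|\}$. Since $2^{-m}\Lambda<1$, it follows that
\begin{equation}\label{eq:bounds}
\|u\|\le2\|t\|,\qquad \|r^i\|\le4\Lambda\kappa\|t\|\le\varepsilon\|t\|.
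\end{equation}

\emph{Proof of {\rm(i)}.} The system $Ax=B\xi$ describes constant signals that satisfy the linear equations, with each gate replaced by $s=\frac12(v+\xi_v)$. Suppose for the moment that $\kappa=0$. The inputs of the clock gates, and of the last gate in each limiter stage, are then differences of equal constants and vanish. So $t=R$ and $u$ are determined by the entries of $\xi$ that belong to these gates. All other signals are computed from $t$, $u$ and $\xi$ without feedback.

Hence $A$ is nonsingular, and the gates can be ordered so that the input of each one depends only on entries of $\xi$ that belong to earlier gates. The columns of $A^{-1}B$ that do not belong to gate inputs are zero. Thus $|A^{-1}B|$ is nilpotent when $\kappa=0$. By continuity and the compactness of $[0,1]^2$, the inequality in (i) holds for all sufficiently small $\kappa>0$. We fix such a $\kappa$. Unique solvability follows from Lemma~\ref{lem:picard}.

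\emph{Claim 1. If $(\alpha,\tau)$ is immortal, the network with exact gates has a bounded solution on $\Z$ with $t=\chi$.}

Let $(a_j)_{j\in\Z}$ be an orbit of $F$ in $X$. Put $t=\chi$ and $u_{5j}=a_{\lfloor j/m\rfloor}$, and let $u$ vanish outside $5\Z$. By induction on $i$, the signal $v^i$ equals $K,-K,0,0$ at the times $k\equiv1,2,3,4$, and $y^i$ vanishes there. At the times $5j$, the equations \eqref{eq:net} reduce to \eqref{eq:circuit}.

So $g=0$, the signal $f$ vanishes outside $5\Z$, and $f_{5j}=a_{\lfloor j/m\rfloor+1}\in[0,1]^6$. By Lemma~\ref{lem:limiter}(a), the limiter stages return $f_{k-5m}=u_k$, as required. The tests vanish outside $5\Z$ and are bounded by $1$, so Lemma~\ref{lem:clock}(a) gives \eqref{eq:clock}. This proves Claim~1.

\emph{Claim 2. If some assignment of gates from $\cH$ admits a nonzero history, then not all its gates are linear, and $(\alpha,\tau)$ is immortal.}

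If $t=0$, then $u=0$ by \eqref{eq:bounds}, and all signals vanish. So $t\ne0$, and Lemma~\ref{lem:clock}(b) applies. It gives the first assertion. Passing to a subsequence of its shifts, we also obtain a history in which $t$ and all the tests \eqref{eq:tests} are pulse trains. Rescale so that the amplitude of $t$ is $1$. By \eqref{eq:bounds} and the bound on $|\sigma|$, the amplitudes of $u$ then lie in $[-8,8]^6$.

Put $\bar v^i=\ell_i(\bar t,\bar u,\bar y^1,\ldots,\bar y^{i-1})$. At the times $k\equiv1,2,3$, the signal $v^i$ equals $\bar v^i+K$, $\bar v^i-K$ and $\bar v^i$, respectively. As $y^i$ is a pulse train, \eqref{eq:net} yields
\[
h_i(\bar v^i+K)-K=h_i(\bar v^i-K)=h_i(\bar v^i).
\]
Since $h_i$ is nondecreasing and $1$-Lipschitz, these equalities force
\[
h_i(\bar v^i+s)-h_i(\bar v^i)=s^+\qquad\text{for all }|s|\le K .
\]
We also have $v^i_{5j}=\bar v^i+\ell_i(1,\hat u_j,\hat y^1_j,\ldots,\hat y^{i-1}_j)$. By induction on $i$ and the choice of $K$, the amplitudes $\hat y^i_j$ are exactly the values computed by \eqref{eq:circuit} from $a=\hat u_j$. Hence $f$ and $g$ are pulse trains with $\hat f_j=F(\hat u_j)$ and $\hat g_j=G(\hat u_j)$.

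A pulse train that is still a pulse train after a delay of one step has zero amplitudes. The last two tests in \eqref{eq:tests} therefore give
\[
G(\hat u_j)=0,\qquad \hat u_j=F(\hat u_{j-m})\qquad\text{for all }j<0 .
\]
So $F$ has arbitrarily long orbits in $X$, and Claim~2 follows.

\emph{Proof of {\rm(ii)} and {\rm(iii)}.} For linear gates, an eigenvalue $\zeta$ of $\Phi_h$ with $|\zeta|\ge1$ and eigenvector $x$ would give a nonzero history, namely the real or the imaginary part of $(\zeta^kx)_{k\le0}$. Claim~2 excludes this, and (ii) follows from (G2).

If $(\alpha,\tau)$ is mortal, then Claim~2, Lemma~\ref{lem:hist} and (G1) give case (a). If it is immortal, then Claim~1 gives case (b). The last assertion of the theorem is now Lemma~\ref{lem:circuit}.
\end{proof}

\begin{rem}
By the dichotomy in {\rm(iii)}, it makes no difference whether one asks for convergence, for stable convergence, or for linear convergence uniformly in $b$. All three are undecidable. Theorem~\ref{thm:main} extends to every larger order by appending equations $x_i=b_i$. Our $n$ is large, and the fixed constant $\kappa$ comes from compactness arguments. We have computed neither of them.
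\end{rem}

\section{Consequences and an example}\label{sec:cons}

\subsection{Convergence conditions and iteration counts}

\begin{cor}\label{cor:crit}
Let $n$, $A(\alpha,\tau)$ and $B$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item[\rm(i)] No first-order formula over $\R$ with rational constants defines the set of pairs of order $n$ for which the GGS method is convergent.
\item[\rm(ii)] For rational $(\alpha,\tau)\in[0,1]^2$ at which the method is convergent, let $k_*(\alpha,\tau)$ be the least $k$ such that
\begin{equation}\label{eq:half}
\|x^{(k)}-x_*\|_\infty\le\tfrac12\|x^{(0)}-x_*\|_\infty\qquad\text{for all }b,x^{(0)}\in\R^n .
\end{equation}
Then $k_*$ is finite, but it is not bounded by any total computable function of the bit length of $(\alpha,\tau)$.
\end{enumerate}
\end{cor}

\begin{proof}
A formula as in (i) could be evaluated at $(A(\alpha,\tau),B)$ by Lemma~\ref{lem:tarski}, contrary to Theorem~\ref{thm:main}. For (ii), note that \eqref{eq:half} holds for some $k$ in case (a). It implies convergence, so it holds for no $k$ in case (b). For each fixed $k$ it is a first-order sentence, and hence decidable. A computable bound on $k_*$ would therefore distinguish the two cases.
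\end{proof}

\begin{rem}
Part {\rm(i)} excludes every finite combination of the usual conditions, such as diagonal dominance, the $M$-matrix property, and inequalities between spectral radii or $1$-, $2$- and $\infty$-norms. It does so even if one may quantify over the matrices $D$, over diagonal scalings, or over Lyapunov matrices of a fixed size. Thus no refinement of \cite[Theorem~3.2]{llcc2025} by such conditions is both necessary and sufficient.
\end{rem}

\subsection{Absolute stability}
A discrete-time Lur'e system with slope-restricted nonlinearities has the form
\begin{equation}\label{eq:lure}
x^{(k+1)}=Px^{(k)}+Q\varphi(x^{(k)}),\qquad \varphi(x)=\big(h_1(x_1),\ldots,h_{n'}(x_{n'})\big)^\top .
\end{equation}
It is \emph{absolutely stable} if the origin is globally asymptotically stable for all $h_1,\ldots,h_{n'}\in\cH$.

\begin{thm}\label{thm:lure}
For some fixed $n'$, no algorithm decides whether \eqref{eq:lure} is absolutely stable for given $P,Q\in\mathbb{Q}^{n'\times n'}$. This remains true if it is known that $\rho(P+Q\Theta)<1$ for every diagonal $\Theta$ with $0\le\Theta\le I$.
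\end{thm}

\begin{proof}
Start from the recursion $\Phi_h$ in the proof of Theorem~\ref{thm:main}. Form a new recursion $\tilde x(k)$ with the same coefficients and gates, in which component $i$ reads component $j\ne i$ with the delay $l_{ij}\in\{1,\ldots,n-1\}$ given by $l_{ij}\equiv i-j\pmod n$. All delays are now positive. Taking the last $n-1$ values of all components as the state, we obtain a system \eqref{eq:lure} with $n'=n(n-1)$.

For each $c\in\{0,\ldots,n-1\}$, the values $x^{(k)}_i=\tilde x_i(nk+i+c)$ obey the old recursion. So the new system runs $n$ independent, interleaved orbits of $\Phi_h$. If the gates are linear, these orbits decay exponentially by Theorem~\ref{thm:main}(ii). If $(\alpha,\tau)$ is mortal, they decay exponentially for all gates in $\cH$, by Claim~2 and Lemma~\ref{lem:hist}. If $(\alpha,\tau)$ is immortal, Claim~1 supplies a nonconvergent orbit for exact gates. The result follows from Lemma~\ref{lem:circuit}.
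\end{proof}

\subsection{A small example}
The clock oscillates although all its linear pieces are stable. The same phenomenon can be checked by hand in dimension four.

\begin{exam}\label{exam:small}
Let
\[
A=\begin{pmatrix}1&-1&0&0\\ \frac14&1&-1&0\\ \frac14&0&1&-1\\ -\frac12&0&0&1\end{pmatrix},\qquad
B=\begin{pmatrix}0&0&0&0\\ -\frac14&0&0&0\\ \frac14&0&0&0\\ 0&0&0&0\end{pmatrix}.
\]
The only nonzero entry of $A^{-1}B$ is $\frac14$ in position $(3,1)$, so $\rho(|A^{-1}B|)=0$. Put $\vartheta=\frac12(1+D_{11})\in[0,1]$. The nonzero eigenvalues $\zeta$ of the Gauss-Seidel matrix of $A-BD$ satisfy
\[
1=\tfrac12\zeta^{-3}+\tfrac{\vartheta}2(-\zeta^{-1})+\tfrac{1-\vartheta}2(-\zeta^{-2}).
\]
If $|\zeta|\ge1$, the right-hand side is a convex combination of points of the closed unit disc. This forces $\zeta^3=1$ together with $\zeta=-1$ or $\zeta^2=-1$, which is impossible. So the classical method converges for every $A-BD$. Nevertheless, for $b=0$ the GGS method runs through the cycle
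\[
(1,-1,0,\tfrac12)^\top\to(-1,0,1,-\tfrac12)^\top\to(0,1,-\tfrac12,0)^\top\to(1,-1,0,\tfrac12)^\top .
\]
\end{exam}

\section{Conclusion}\label{sec:conclusion}
Unique solvability of GAVEs has a finite criterion, and so does convergence of the linear Gauss-Seidel method. We have shown that convergence of the GGS method for all right-hand sides has none, even on a two-parameter family of uniquely solvable equations. The same holds for discrete-time absolute stability with several independent slope-restricted nonlinearities.

The construction needs variables that enter linearly, and hence a singular $B$. It does not cover the case $B=I$ of \cite{edhs2017}, the standard LCP, or Lur'e systems with a single nonlinearity. These cases are left open, as is the smallest dimension in which undecidability occurs.

\end{document}
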